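\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Parallel convolutional channels and valid causal inference: an exact limit on the length of covariate histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks (CNN) made of parallel channels yield valid inference on average causal effects when the covariates form one series. Register data typically contain several series, which the first layer reads simultaneously. We ask whether parallel channels are still sufficient, and find an exact threshold. With $m$ series of length $d$, filters of length $S+1$, and channels that communicate only within blocks of size $k<m$, the networks are universal if and only if $d\le k(S+1)+(k+1)\lfloor kS/(m-k)\rfloor$. Up to this length, augmented inverse probability weighting is efficient and uniformly valid with networks of fixed depth, and we find the sharp approximation rate at unlimited depth. With one more time point, the estimator can converge to the unadjusted difference in means although every confounder is observed. We also determine the lowest order of an interaction that is missed. For a single series and two hidden layers a third behaviour occurs: filters of even length are universal on their receptive field, but only at a logarithmic rate. The threshold is evaluated for the design of a study of early retirement.
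\end{abstract}

\section{Introduction}

Convolutional neural networks (CNN) are a natural tool for confounders that are recorded repeatedly over time. \citet{gml} use them to fit the nuisance functions of Augmented Inverse Probability Weighting (AIPW) estimators \citep{robins}. They obtain uniformly valid inference by combining an estimation bound of \citet{farrell} with the approximation theory of \citet{zhou}. The network in their theorems is a sum of parallel channels, which read one series and never exchange information. In their application, each channel of the first layer reads eight series at once, and later layers mix the channels. They regard the mixing as a small gain in flexibility. In this paper we ask what is lost without it. Can sufficiently many, sufficiently deep parallel channels adjust for any confounding contained in several time series?

There is no evident obstacle, since the channels of the first layer can jointly retain the whole input. The answer nevertheless depends on the length of the history. Consider $m$ series of length $d$, filters of length $S+1$, and channels that communicate only within blocks of size $k<m$. The case $k=1$ is the parallel architecture, and larger $k$ corresponds to grouped convolutions \citep[e.g.][]{xie}. We show that these networks are universal if and only if
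\begin{equation}\label{threshold}
d\le d^*:=k(S+1)+(k+1)\left\lfloor\frac{kS}{m-k}\right\rfloor .
\end{equation}
The same inequality separates efficient and uniformly valid inference from inconsistency. For eight series and parallel channels with filters of length three, the limit is three time points.

The rates of \citet{zhou} have been improved by \citet{yz} and \citet{yfz}, again for one input series. \citet{lsl} and \citet{hk} find widths and depths needed for universality when all channels communicate. Closest to our question is the theory of sums of ridge functions $h(Ax)$. These are dense precisely when no nonzero homogeneous polynomial vanishes on the row spaces of the admissible matrices $A$ \citep{lp}, a criterion which \citet{pacini} apply to shallow equivariant networks. Our contribution is to decide exactly when it holds for overlapping multichannel convolutions, using minimal bases of polynomial matrices \citep{forney,dvd}. We prove more than density: under \eqref{threshold}, almost every direction lies in one of the row spaces. This is what gives a rate faster than $n^{-1/4}$, and Theorem \ref{single} shows that density alone would not.

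In the next section we define the estimators and the networks, and state the results. Section 3 evaluates the threshold for the early retirement study and gives an explicit confounder that parallel channels miss. Section 4 concludes, and all proofs are in the Appendix.

\section{Theory and method}

\subsection{Causal parameters and their estimators}

Let $T$ be a binary treatment, $Y(0),Y(1)$ the potential outcomes, and $X$ the $D=md$ pre-treatment measurements. The parameters of interest are
\[
\tau=\E(Y(1)-Y(0)),\qquad \tau_t=\E(Y(1)-Y(0)\mid T=1).
\]
Write $\mu_t(x)=\E(Y(t)\mid X=x)$, $p(x)=\mathbb P(T=1\mid X=x)$ and $\Omega=[-1,1]^D$. Fix an integer $\beta\ge1$ and constants $R\ge1$ and $0<\eta<1/2$. Let $\cW$ be the set of functions on $\Omega$ whose weak derivatives of orders $0,\dots,\beta$ are bounded by $R$. We denote by $\mathcal P$ the distributions that satisfy the following assumption, and observe $n$ independent copies of $(Y,T,X)$.

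\begin{assumption}\label{model}\leavevmode
\begin{itemize}
\item[a.] $Y=TY(1)+(1-T)Y(0)$, and each $Y(t)$ is independent of $T$ given $X$.
\item[b.] $X\in\Omega$, $|Y(t)|\le1$, $\eta\le p\le1-\eta$ and $\operatorname{Var}(Y\mid X,T)\ge\eta$.
\item[c.] $\mu_0,\mu_1,p\in\cW$, and $|\mu_t|\le1$ on $\Omega$.
\end{itemize}
\end{assumption}

Both parameters have the form $\theta=\E\psi/\E\omega$, where
\begin{align*}
\psi&=\mu_1-\mu_0+\frac{T(Y-\mu_1)}{p}-\frac{(1-T)(Y-\mu_0)}{1-p},&\omega&=1&&\text{for }\theta=\tau,\\
\psi&=\frac{(T-p)(Y-\mu_0)}{1-p},&\omega&=T&&\text{for }\theta=\tau_t.
\end{align*}
Let $\hat\psi$ be $\psi$ with fitted nuisance functions, and let $\E_n$ denote the sample mean. The AIPW estimator, its estimated variance and the confidence interval are
\[
\hat\theta=\frac{\E_n\hat\psi}{\E_n\omega},\qquad
\hat V=\frac{\E_n(\hat\psi-\hat\theta\omega)^2}{(\E_n\omega)^2},\qquad
I_n=\Big[\hat\theta\pm c_\alpha\sqrt{\hat V/n}\Big],
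\]
where $c_\alpha$ is the $1-\alpha/2$ quantile of the standard normal distribution.

\subsection{Convolutional neural networks with several input series}

We identify a sequence $(y_0,\dots,y_\ell)$ with the polynomial $\sum_jy_jz^j$. Let $\Pi_\ell$ be the real polynomials of degree at most $\ell$, with $\Pi_\ell=\{0\}$ for $\ell<0$. Zero-padded convolution is then multiplication. The input is $x=(x_1,\dots,x_m)\in\Pi_{d-1}^m$, and a filter is an element of $\Pi_S$, where $S\ge2$.

A \emph{block} has $L$ hidden layers with $k$ channels each. With $h^0=x$ and $\sigma(u)=\max(0,u)$ applied coordinatewise, they are
\[
h^l_c=\sigma\Big(\sum_i w^l_{ci}h^{l-1}_i-b^l_c\Big)\in\R^{d+lS},\qquad c=1,\dots,k,\quad w^l_{ci}\in\Pi_S .
\]
The sum is over the $m$ series for $l=1$, and over the $k$ channels of the block otherwise. As in \citet{zhou}, the bias vectors with $l<L$ are constant apart from their first and last $S$ entries. The output of a block is a linear combination of the entries of $h^L$. We let $\cC_{E,L}$ be the set of sums of $E$ blocks, each with its own parameters. For $m=k=1$ this is the class of \citet{gml}. Its approximation error is
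\[
\varepsilon(E,L)=\sup_{f\in\cW}\ \inf_{h\in\cC_{E,L}}\|f-h\|_\infty .
\]
A block depends on $x$ only through
\[
A_wx:=wx\in\Pi_{d+S-1}^k,
\]
where $w$ is the $k\times m$ matrix of its first filters.

The nuisance functions are fitted by least squares on the whole sample, over the set $\mathcal F=\{f\in\cC_{E,L}:\|f\|_\infty\le2\}$. Thus $\hat\mu_t$ minimizes $\E_n[1\{T=t\}(Y-f)^2]$, and $\hat p$ is a minimizer of $\E_n(T-f)^2$ truncated to $[\eta,1-\eta]$. Any measurable choice within $1/n$ of the infimum is allowed.

\subsection{Main results}

When $k\ge m$, the map $A_w$ can be injective. In Theorems \ref{main}--\ref{inference} we therefore assume $k<m$, and set
\[
a=\left\lfloor\frac{kS}{m-k}\right\rfloor,\qquad K=k(S+1+a),\qquad L_0=1+\frac{d+S}{S-1},
\]
so that $d^*=K+a$. Constants may depend on $m,k,d,S,\beta,R$ and $\eta$.

\begin{theorem}\label{main}\leavevmode
\begin{itemize}
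\item[a.] Let $d\le d^*$ and $L\ge L_0$. The uniform closure of $\cC_{E,L}$ contains every function $\sum_{e=1}^E\gamma_e\sigma(\xi_e\cdot x-b_e)$ with $\xi_e\in\R^D$. In particular, $\bigcup_E\cC_{E,L}$ is dense in $C(\Omega)$, and if $\beta>D/2$ then
\[
\varepsilon(E,L)\le CE^{-(D+1)/(2D)}.
\]
\item[b.] Let $d>d^*$. There is a smooth function $g\ne0$ of the first $d^*+1$ time points such that
\begin{equation}\label{orth}
\int_\Omega g(x)h(A_wx)\,dx=0
\end{equation}
for every $w\in\Pi_S^{k\times m}$ and every locally bounded measurable $h$. Hence $\inf_{E,L}\varepsilon(E,L)>0$.
\item[c.] For every $d$ and $L\ge L_0$, all polynomials in $x$ of degree at most $K$ lie in the uniform closure of $\bigcup_E\cC_{E,L}$. If $d>d^*$, some polynomial of degree $K+1$ lies outside even the $L^1(\Omega)$ closure of $\bigcup_{E,L}\cC_{E,L}$.
\end{itemize}
\end{theorem}

\begin{remark}
Since $h$ is arbitrary in \eqref{orth}, the obstruction survives any change of activation function, and any pooling or dense layers inside a block. The threshold is not the one obtained by counting parameters. The linear forms $q\cdot A_wx$ depend on $km(S+1)+k(d+S)-k^2$ parameters, after allowing for a change of basis among the channels. For $m=8$ and $k=S=2$ this number is at least $D$ up to $d=8$, whereas $d^*=6$.
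\end{remark}

For one series, the bound of \citet[Theorem 2]{gml} depends on $E$ and $L$ only through their product. With several series, depth can replace blocks only up to a point, which the next result identifies.

\begin{theorem}\label{depth}
Let $d\le d^*$ and $\Delta=(m-k)d-kS$. If $\Delta\le0$, then $\inf_L\varepsilon(1,L)=0$. If $\Delta>0$, then
\[
\inf_L\varepsilon(E,L)\asymp E^{-\beta/\Delta}.
\]
\end{theorem}

The lower bound follows from \citet{geuchen}, who allow arbitrary matrices in place of $A_w$. What is new is that, under \eqref{threshold}, convolutions attain the same rate. We now turn to inference.

\begin{theorem}\label{inference}
Let $\theta$ be $\tau$ or $\tau_t$.
\begin{itemize}
\item[a.] Let $d\le d^*$ and $\beta>D/2$. Fix $L\ge L_0$ and let $E\asymp n^{D/(2D+1)}$. Then, uniformly over $\mathcal P$,
\[
\hat\theta-\theta=\frac{\E_n(\psi-\theta\omega)}{\E\omega}+o_P(n^{-1/2})
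\qquad\text{and}\qquad \mathbb P(\theta\in I_n)\to1-\alpha .
\]
\item[b.] Let $d>d^*$, with any $\beta$. There is a distribution in $\mathcal P$, with $X$ uniform and $\tau=\tau_t=0$, under which
\[
\hat\theta\xrightarrow{P}\E(Y\mid T=1)-\E(Y\mid T=0)>0
\qquad\text{and}\qquad \mathbb P(\theta\in I_n)\to0
\]
for all sequences $E,L$ with $EL^3\log(2EL)\log n=o(n)$. For large $R$ and small $\eta$, the limit can be arbitrarily close to its largest possible value, $2$.
\end{itemize}
\end{theorem}

The influence function in part a is the efficient one \citep{hahn}. The growth condition in part b only prevents overfitting, and it holds for the network sizes proposed by \citet{gml}.

Finally, communication between channels also matters for one series, at depths below the range $L\ge2d/(S-1)$ of their theorem. Take two hidden layers, as in their simulations, and a series that just fills the receptive field. Let $\varepsilon_M$ be defined as $\varepsilon(E,2)$, but for networks with at most $M$ blocks and all parameters in $[-M,M]$.

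\begin{theorem}\label{single}
Let $m=1$, $d=2S+1$ and $M\to\infty$.
\begin{itemize}
\item[a.] If $S$ is even or $k\ge2$, and $\beta>d/2$, then $\varepsilon_M\le CM^{-(d+1)/(2d)}$.
\item[b.] If $S$ is odd and $k=1$, then $\varepsilon_M\asymp(\log M)^{-\beta}$ for every $\beta$. The lower bound also holds for the error in $L^1(\Omega)$.
\end{itemize}
\end{theorem}

In case b the networks are universal. Yet no fit whose size and weights are polynomial in $n$ attains the rate $n^{-1/4}$ uniformly over $\cW$, however large $\beta$ is.

\section{The design of the early retirement study}

\citet{gml} adjust for $m=8$ annual series, including income and hospitalization, over $d=10$ years. Table \ref{tab} gives $d^*$ for this design. Parallel channels are universal only if their filters span at least eight of the ten years, in which case the filters are hardly local. With filters of length three, blocks of three channels are necessary and sufficient. The network that they actually fit mixes all its channels, so our negative results do not apply to their empirical estimates. They show that the mixing is an essential part of the method.

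\begin{table}[h]
\centering
\caption{\label{tab}Longest history $d^*$ for which the networks are universal, with $m=8$ series.}
\begin{tabular}{ccccc}
\hline
Filter length $S+1$&$k=1$&$k=2$&$k=3$&$k=4$\\
\hline
3&3&6&13&22\\
4&4&11&16&31\\
5&5&13&23&40\\
8&10&22&40&67\\
\hline
\end{tabular}
\end{table}

The missed confounder can be a local, location-invariant pattern. For an illustration, let $k=1$ and $S=2$, and let the entries $X_{ij}$ be independent standard normal. Define
\[
G=\operatorname{sign}\sum_{j=0}^{d-4}\det\,(X_{i,j+s})_{1\le i\le4,\ 0\le s\le3}.
\]
In any channel, the filters $w_1,\dots,w_4\in\R^3$ of the first four series satisfy $\sum_iu_iw_i=0$ for some unit vector $u$. The reflection $x_i\mapsto x_i-2u_i\sum_{i'\le4}u_{i'}x_{i'}$, $i\le4$, preserves the law of $X$ and the value of $A_wX$, but changes the sign of $G$. Thus $G$ is independent of everything computed in that channel. If treatment and outcome depend on $X$ only through $G$, then every fixed network in $\cC_{E,L}$ has the same mean among treated and controls, however strong the confounding.

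\section{Discussion}

We have determined how much communication between channels is needed for CNN based AIPW estimation with several covariate histories. The results are governed by the set of directions that a block can see. When this set has full measure, the networks are as good as unrestricted shallow networks. When it lies in an algebraic hypersurface, some confounders are missed entirely. Proposition \ref{visible} below shows that one of these cases always occurs for $L\ge L_0$. In Theorem \ref{single}b the set has interior points but is not dense, and the rate is logarithmic.

The obstruction can be avoided by enlarging the blocks according to \eqref{threshold}. One can also concatenate the series into one vector, at the price of a depth proportional to $md$ and of filters that no longer read the series side by side. Our inference results concern global least squares fits, and Theorems \ref{main}--\ref{inference} place no bound on the weights. We have not determined the smallest sufficient depth, nor whether the lower bound in Theorem \ref{single}b persists for unbounded weights.

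\section{Appendix}

We identify $\xi\in\R^D$ with the linear form $\xi(x)=\xi\cdot x$. The set of visible directions is
\[
\cV=\{A_w'q:\ w\in\Pi_S^{k\times m},\ q\in\R^{k(d+S)}\}.
\]
Thus $\xi\in\cV$ if and only if $\xi$ vanishes on $\ker A_w$ for some $w$. A \emph{form} is a homogeneous polynomial. We use three known facts.
\begin{itemize}
\item[(F1)] The powers $(\xi\cdot x)^j$, $\xi\in U$, span the forms of degree $j$ unless a nonzero form of degree $j$ vanishes on $U$ \citep{lp}. Indeed, every linear functional on these forms is $Q(\partial)$ for a form $Q$ of degree $j$, and $Q(\partial)(\xi\cdot x)^j=j!\,Q(\xi)$.
\item[(F2)] Every $f\in\cW$ is within $CN^{-\beta}$, in supremum norm, of a polynomial of degree at most $N$ (Jackson's theorem).
\item[(F3)] If $\beta>D/2$, every $f\in\cW$ is within $CN^{-(D+1)/(2D)}$, in supremum norm, of a function $\sum_{\nu\le N}\gamma_\nu\sigma(\xi_\nu\cdot x-b_\nu)$ with $|\xi_\nu|+|b_\nu|\le C$ and $\sum_\nu|\gamma_\nu|\le CN^{1/D}$. This is \citet[Corollary 2.4]{yz} with H\"older exponent $(D+1)/2\le\beta$, after extension of $f$ \citep[Chapter VI]{stein} and rescaling.
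\end{itemize}

\subsection{The visible directions}

The first lemma adapts the factorization argument of \citet{zhou}.

\begin{lemma}\label{block}
If $L\ge1+N(d+S)/(S-1)$, every function $\sum_{\nu=1}^N\gamma_\nu\sigma(q_\nu\cdot A_wx-b_\nu)$ on $\Omega$ belongs to $\cC_{1,L}$.
\end{lemma}

\begin{proof}
Put $d_1=d+S$, $y=A_wx$ and $U_c=\sum_{\nu=1}^N\sum_{j=0}^{d_1-1}q_{\nu cj}z^{\nu d_1-1-j}$. The coefficient of $z^{\nu d_1-1}$ in $\sum_cU_cy_c$ is $q_\nu\cdot y$. Split $U_c$ into real factors of degree at most two, and collect them into groups, closing a group as soon as its degree is at least $S-1$. After adding factors equal to $1$, this writes $U_c$ as a product of $L-1$ elements of $\Pi_S$.

Use $w$ in the first layer, and apply these factors to channel $c$ in layers $2,\dots,L$. For $l<L$, choose the biases so that each channel equals its partial product with $y_c$ plus $C_l\mathbf1$, where $C_l$ makes all entries positive on $\Omega$. The first bias is $-C_1\mathbf1$. A later filter $u$ requires the bias $C_{l-1}(u*\mathbf1)-C_l\mathbf1$, which is constant apart from its first and last $S$ entries. In layer $L$, add the $k$ filtered channels into one, and use the unrestricted bias to remove the offset and subtract the $b_\nu$.
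\end{proof}

Choose $e_1,\dots,e_{m-k}\in\{a,a+1\}$ with sum $kS$. Let $\mathcal B$ be the space of $m\times(m-k)$ matrices $B$ with columns $B_j\in\Pi_{e_j}^m$. For such $B$, consider the maps on row vectors
\[
\Phi_s:\Pi_s^m\to\prod_j\Pi_{s+e_j},\qquad y\mapsto yB .
\]
For $s=S-1$ both spaces have dimension $mS$. In monomial bases, $\Gamma(B)=\det\Phi_{S-1}$ is therefore a polynomial on $\mathcal B$. The next lemma belongs to the theory of dual minimal bases \citep{forney,dvd}; we include a direct proof.

\begin{lemma}\label{basis}
$\Gamma$ is not identically zero. If $\Gamma(B)\ne0$, there is $w\in\Pi_S^{k\times m}$ with $wB=0$ such that, for every $\ell$, each $x\in\Pi_\ell^m$ with $wx=0$ has a unique representation $x=\sum_jg_jB_j$ with $g_j\in\Pi_{\ell-e_j}$.
\end{lemma}

\begin{proof}
Let $n_0=0$ and $n_j=n_{j-1}+S+e_j$, so that $n_{m-k}=mS$. Identify the target of $\Phi_{S-1}$ with $\Pi_{mS-1}$ through $(y_j)\mapsto\sum_jz^{n_{j-1}}y_j$. Row $i$ of $B$ becomes an arbitrary polynomial $\rho_i$ with exponents in $\bigcup_j[n_{j-1},n_j-S]$, and the image of $\Phi_{S-1}$ is $\sum_i\Pi_{S-1}\rho_i$. At most one $n_j$ lies strictly between $(i-1)S$ and $iS$. Take $\rho_i=z^{n_j-S}+z^{n_j}$ if there is one, and $\rho_i=z^{(i-1)S}$ otherwise. Both choices have admissible exponents.

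Let $(i-1)S\le u<iS$. With the second choice, the image contains $z^u$. With the first, it contains $z^u+z^{u'}$, where $u'=u+S$ if $u<n_j$ and $u'=u-S$ otherwise. We cannot have $(u')'=u$, since two distinct $n_j$ would then be less than $S$ apart. Iterating $u\mapsto u'$ thus moves in one direction, and ends at a monomial in the image. So the image contains every $z^u$, and $\Gamma\not\equiv0$.

Now let $\Gamma(B)\ne0$. The map $\Phi_S$ is onto, because $\Pi_{S+e}=\Pi_{S-1+e}+z\Pi_{S-1+e}$. Its kernel has dimension $k$; let the rows of $w$ be a basis. Their coefficient vectors of $z^S$ are independent because $\Phi_{S-1}$ is injective. Hence $w$ has rank $k$ over the field $\R(z)$. Since $\Phi_{S-1}$ is onto, there are matrices $Y_0,Y_1$ with entries in $\Pi_{S-1}$ such that $Y_0B=I$ and $Y_1B=\operatorname{diag}(z^{S-1+e_j})$. The columns of $B$ are therefore a basis of the null space of $w$ over $\R(z)$. If $x=Bg\in\Pi_\ell^m$, then $g=Y_0x$ is polynomial, and $z^{S-1+e_j}g_j=(Y_1x)_j$ has degree at most $S-1+\ell$.
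\end{proof}

Fix $B^\circ$ with $\Gamma(B^\circ)\ne0$, and a corresponding $w^\circ$. By Lemma \ref{basis}, the kernel of $w^\circ$ on $\Pi_a^m$ has dimension $\sum_j(a+1-e_j)=m(a+1)-K$. Since $\dim\Pi_{S+a}^k=K$, we obtain
\begin{equation}\label{onto}
w^\circ\,\Pi_a^m=\Pi_{S+a}^k .
\end{equation}

\begin{prop}\label{visible}\leavevmode
\begin{itemize}
\item[a.] If $d\le d^*$, then almost every $\xi\in\R^D$ belongs to $\cV$.
\item[b.] For every $d$, no nonzero form of degree at most $K$ vanishes on $\cV$.
\item[c.] If $d>d^*$, a nonzero form $Q$ of degree $K+1$ in the variables $\xi_{ij}$, $0\le j\le d^*$, vanishes on $\cV$.
\end{itemize}
\end{prop}

\begin{proof}
By Lemma \ref{basis}, $\xi\in\cV$ whenever some $B$ with $\Gamma(B)\ne0$ satisfies
\begin{equation}\label{linear}
\xi(z^uB_j)=0\qquad\text{for all $j$ and }0\le u\le d-1-e_j .
\end{equation}
These equations are linear in $B$, which allows the following argument. Let $H(\zeta)$ be a matrix acting on $\mathcal B$, with entries polynomial in a real vector $\zeta$. Suppose that $H(\zeta^\circ)$ has independent rows and $H(\zeta^\circ)B^\circ=0$. Then, for almost every $\zeta$, there is $B$ with $H(\zeta)B=0$ and $\Gamma(B)\ne0$. Indeed,
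\[
B(\zeta)=B^\circ-H'(HH')^{-1}HB^\circ,\qquad H=H(\zeta),
\]
solves the equations, and $\Gamma(B(\zeta))$ is a rational function that is defined and nonzero at $\zeta^\circ$.

\emph{Part a.} Apply this to the system \eqref{linear}, with $\zeta=\xi$ and
\[
\xi^\circ(x)=\sum_{c=1}^k\big[z^{c(S+a+1)-1}\big](w^\circ x)_c ,
\]
where $[z^j]$ extracts a coefficient. The pair $(\xi^\circ,B^\circ)$ solves \eqref{linear} because $w^\circ B^\circ=0$. Equations with different $j$ involve different unknowns. A linear dependence among those with a given $j$ is a polynomial $g\in\Pi_{d-1-e_j}$ such that $\xi^\circ(gy)=0$ for all $y\in\Pi_{e_j}^m$. Since $e_j\ge a$, \eqref{onto} gives
\[
\big[z^{c(S+a+1)-1}\big](z^sg)=0,\qquad 1\le c\le k,\quad0\le s\le S+a .
\]
So the coefficients of $1,z,\dots,z^{K-1}$ in $g$ vanish. But $\deg g\le d-1-a\le K-1$, and hence $g=0$. The rows are independent, as required.

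\emph{Part b.} Let $\zeta=(z_r,v_r)_{r\le K}\in(\R\times\R^m)^K$, and consider the system $v_r\cdot B_j(z_r)=0$ for all $r,j$. Let $\zeta^\circ$ consist of the $K$ pairs $(s,\text{ row $c$ of }w^\circ(s))$, with $s=0,\dots,S+a$ and $c=1,\dots,k$. Then $B^\circ$ is a solution, and the equations are independent by \eqref{onto} and polynomial interpolation. For almost every $\zeta$ there is thus a solution with $\Gamma(B)\ne0$. Every linear combination of the evaluations $x\mapsto v_r\cdot x(z_r)$ then satisfies \eqref{linear}, and lies in $\cV$.

By continuity, a form of degree $j\le K$ that vanishes on $\cV$ vanishes on the span of any $K$ evaluations. By polarization, its symmetric $j$-linear form vanishes on all $j$-tuples of evaluations. The evaluations span $\R^D$, so the form is zero.

\emph{Part c.} Consider the block Hankel matrix with entry $\xi_{i,u+s}$ in row $u\in\{0,\dots,K\}$ and column $(i,s)\in\{1,\dots,m\}\times\{0,\dots,a\}$. It is defined because $K+a\le d-1$. It represents the map $y\mapsto(\xi(z^uy))_u$ on $\Pi_a^m$. If $\xi=A_w'q$, this map factors through $y\mapsto wy\in\Pi_{S+a}^k$, so its rank is at most $K$. All minors of order $K+1$ therefore vanish on $\cV$.

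One of these minors is a nonzero polynomial. To see this, note that $m(a+1)>K$ by the definition of $a$. Set $\xi_{ij}=1$ if $j=i(a+1)-1$, and $\xi_{ij}=0$ otherwise. For $0\le u\le K$, the column with $i=\lfloor u/(a+1)\rfloor+1\le m$ and $s=i(a+1)-1-u$ is the $u$th unit vector.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
By Lemma \ref{block} with $N=1$, one block of depth $L\ge L_0$ computes $\gamma\sigma(\xi\cdot x-b)$ for any $\xi\in\cV$. Part a follows from Proposition \ref{visible}a and (F3), since smooth functions are dense in $C(\Omega)$.

For part b, take $Q$ from Proposition \ref{visible}c. Let $\phi$ be a smooth function of the first $d^*+1$ time points, compactly supported in the open cube of these variables, and put
\begin{equation}\label{g}
g=Q(\partial)\phi .
\end{equation}
Integration by parts gives
\[
\int_\Omega g(x)e^{\mathrm i\xi\cdot x}dx=(-\mathrm i)^{K+1}Q(\xi)\int_\Omega\phi(x)e^{\mathrm i\xi\cdot x}dx=0\qquad\text{for }\xi=A_w'q .
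\]
The image under $A_w$ of the signed measure $g\,dx$ on $\Omega$ has zero Fourier transform, and is therefore zero. This is \eqref{orth}. Moreover,
\[
\int_\Omega gQ\,dx=(-1)^{K+1}\,Q(\partial)Q\int_\Omega\phi\,dx,
\]
where $Q(\partial)Q$ is a positive constant. If $\int\phi\ne0$, then $g$ is orthogonal to every network but not to $Q$. A multiple of $Q$ lies in $\cW$, so part b and the second statement of part c follow.

Finally, for $\xi\in\cV$, the function $(\xi\cdot x)^j$ is a uniform limit of sums of terms $\gamma\sigma(\xi\cdot x-b)$. The first statement of part c follows from Proposition \ref{visible}b and (F1).
\end{proof}

\subsection{Proof of Theorem \ref{depth}}

\begin{proof}
Shallow networks are dense in the continuous functions on compact sets. By Lemma \ref{block}, one block thus approximates a given continuous function of $A_wx$ to any accuracy, for all large $L$. Since $\cW$ is totally bounded in $C(\Omega)$, it suffices for the upper bounds to approximate each $f\in\cW$ by $\sum_{e\le E}h_e(A_{w_e}x)$ with continuous $h_e$. If $\Delta\le0$, then $e_j\ge a\ge d$ for all $j$. By Lemma \ref{basis}, $A_{w^\circ}$ is injective, and one term suffices.

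Let $\Delta>0$. Then $e_j\le d$ and $\dim\ker A_{w^\circ}=\sum_j(d-e_j)=\Delta$. Hence $A_w$ has its maximal rank $k(d+S)=D-\Delta$ for almost every $w$. By Proposition \ref{visible}a and Sard's theorem, the polynomial map $(w,q)\mapsto A_w'q$ has a surjective differential at some point, and so at almost every point. Choose $(w_0,q_0)$ with both properties. There are then $w_1,\dots,w_\Delta$ such that the vectors $A_{w_i}'q_0$ and the range of $A_{w_0}'$ together span $\R^D$. With $w(\zeta)=w_0+\sum_i\zeta_iw_i$, the map $(\zeta,q)\mapsto A_{w(\zeta)}'q$ is a submersion at $(0,q_0)$. Its image has interior points.

Suppose that a form $F$ of degree at most $N$ vanishes on the row spaces of $A_{w(\zeta)}$ for all $\zeta\in\{0,\dots,N\}^\Delta$. For each $q$, the polynomial $F(A_{w(\zeta)}'q)$ has degree at most $N$ in $\zeta$, so it vanishes identically. Hence $F=0$. By (F1), every polynomial of degree at most $N$ is a sum of $(N+1)^\Delta$ polynomials, each in one of the vectors $A_{w(\zeta)}x$. The upper bound follows from (F2).

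For the lower bound we use \citet[Theorem 1.1]{geuchen}. For $\ell<D$ and every $E$, some function in the unit ball of $W^{\beta,\infty}$ on the Euclidean unit ball is at uniform distance at least $c_0E^{-\beta/(D-\ell)}$ from all sums $\sum_{e\le E}h_e(A_ex)$, with $A_e\in\R^{\ell\times D}$ and $h_e$ continuous. Take $\ell=k(d+S)$, extend this function to $\Omega$ \citep{stein}, and divide by the norm of the extension operator.
\end{proof}

\subsection{Proof of Theorem \ref{inference}}

\begin{proof}
We first bound the estimation error by localization, as in \citet{farrell}. Write $\|\cdot\|$ for the $L^2(P)$ norm. A network in $\cC_{E,L}$ has $O(EL^2)$ connections. Its pseudo-dimension is therefore $O(v)$, with $v=EL^3\log(2EL)$ \citep{bartlett}. The uniform $L^2$ covering numbers of $\mathcal F$ are then at most $(C/\epsilon)^{Cv}$ \citep[Theorem 2.6.7]{vdvw}. The same holds for any bounded class $\mathcal G$ whose members are pointwise Lipschitz transforms of up to three members of $\mathcal F$. Put $\delta_n^2=v\log n/n$. With probability at least $1-1/n$,
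\begin{equation}\label{dev}
|(\E_n-\E)h|\le C(\delta_n\|h\|+\delta_n^2)\qquad\text{for all }h\in\mathcal G .
\end{equation}
Indeed, for $r\ge n^{-1/2}$ the expected supremum over $\|h\|\le r$ is at most $C(\delta_nr+\delta_n^2)$ \citep[Corollary 5.1]{cck}. By the inequality of \citet{bousquet}, a bound of the same order holds with probability $1-n^{-3}$. A union bound over dyadic $r$ gives \eqref{dev}.

Each fit minimizes $\E_n[W(Z-f)^2]$, where $W\in\{1,T,1-T\}$ and $Z\in\{T,Y\}$. Suppose that $|f^\circ|\le1$ and
\begin{equation}\label{normal}
\E[W(Z-f^\circ)(f-f^\circ)]=0\qquad\text{for all }f\in\mathcal F .
\end{equation}
The excess loss $W\{(Z-f)^2-(Z-f^\circ)^2\}$ has mean between $\eta\|f-f^\circ\|^2$ and $\|f-f^\circ\|^2$, and norm at most $C\|f-f^\circ\|$. For any $f\in\mathcal F$, put $r=\|f-f^\circ\|$ and $\hat r=\|\hat f-f^\circ\|$. Then \eqref{dev} gives $\eta\hat r^2\le r^2+C\delta_n(\hat r+r)+C\delta_n^2$, and so
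\begin{equation}\label{oracle}
\|\hat f-f^\circ\|\le C\Big(\delta_n+\inf_{f\in\mathcal F}\|f-f^\circ\|\Big).
\end{equation}
Truncating $\hat p$ does not increase its distance to a function with values in $[\eta,1-\eta]$.

\emph{Part a.} The true nuisance functions satisfy \eqref{normal}. The approximations in Theorem \ref{main}a belong to $\mathcal F$ for large $n$. With probability $1-O(1/n)$, all three errors are therefore at most $Cr_n$, where
\[
r_n=n^{-(D+1)/(4D+2)}\log n=o(n^{-1/4}).
\]
Holding the fits fixed, $\E(\hat\psi-\psi)$ equals
\[
\E\Big[(p-\hat p)\Big(\frac{\mu_1-\hat\mu_1}{\hat p}+\frac{\mu_0-\hat\mu_0}{1-\hat p}\Big)\Big]\ \text{ for }\tau,
\qquad
\E\Big[(p-\hat p)\frac{\mu_0-\hat\mu_0}{1-\hat p}\Big]\ \text{ for }\tau_t .
\]
Both are $O(r_n^2)$. Also $\|\hat\psi-\psi\|\le Cr_n$. Applying \eqref{dev} to these differences and to their squares gives
\[
|\E_n(\hat\psi-\psi)|+\E_n(\hat\psi-\psi)^2\le Cr_n^2=o(n^{-1/2}).
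\]
This proves the expansion and the consistency of $\hat V$, uniformly over $\mathcal P$. The variables $\psi-\theta\omega$ are centred and uniformly bounded. Their variance is bounded away from zero by Assumption \ref{model}b. The Berry--Esseen theorem gives uniform coverage.

\emph{Part b.} Let $X$ be uniform on $\Omega$. We first construct an odd function $g_0$ of the form \eqref{g}, with $|g_0|\le1$ and $\E g_0^2$ as close to $1$ as desired. Choose $\xi$, supported on the first $d^*+1$ time points, with $Q(\xi)\ne0$. Let $0\le\chi\le1$ be an even smooth cutoff in these variables, equal to $1$ outside a set of small measure. Let $u$ be smooth, odd and periodic, with $|u|\le1$ and $|u|=1$ outside a small part of its period. Integrating its Fourier series $K+1$ times gives a periodic function $U$ with $U^{(K+1)}=u$. Take
\[
\phi(x)=\frac{\chi(x)U(\lambda\xi\cdot x)}{\lambda^{K+1}Q(\xi)} .
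\]
Then $Q(\partial)\phi$ is odd. By the Leibniz rule it equals $\chi(x)u(\lambda\xi\cdot x)+O(1/\lambda)$, uniformly in $x$. Taking $\lambda$ large and dividing by the supremum norm gives $g_0$.

For $0<\rho<1$, put $g=\rho g_0$ and $\kappa=(1-\rho^2)\E[g^2/(1-g^2)]$, so that $0<\kappa\le\rho^2$. Define
\[
p=\frac{1+g}2,\qquad
\mu_1=\kappa+(1-\rho^2)\frac g{1+g},\qquad
\mu_0=-\kappa+(1-\rho^2)\frac g{1-g}.
\]
Let $Y(0),Y(1)\in\{-1,1\}$ and $T$ be independent given $X$, with these means. For small $\rho$ this distribution belongs to $\mathcal P$. For any fixed $\rho$, letting $\E g_0^2\to1$ gives $\kappa\to\rho^2$. Both $\mu_1$ and $-\mu_0$ take values in $[\kappa-\rho-\rho^2,\ \kappa+\rho-\rho^2]$, so eventually $|\mu_t|\le(1+\rho)/2$. The distribution then belongs to $\mathcal P$ for large $R$ and small $\eta$. Hence $\kappa$ can be arbitrarily close to $1$.

The difference $\mu_1-\mu_0=2\kappa-2(1-\rho^2)g^2/(1-g^2)$ is even and has mean zero. Since $g$ is odd, $\tau=\tau_t=0$. For every network $f$, \eqref{orth} gives
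\[
\E[T(Y-\kappa)f]=\E[(1-T)(Y+\kappa)f]=\tfrac12(1-\rho^2)\E[gf]=0,\qquad \E[(T-\tfrac12)f]=0 .
\]
Constants are networks. The unadjusted difference in means is therefore $2\kappa$, and the constants $\kappa$, $-\kappa$ and $1/2$ satisfy \eqref{normal} for the three fits. As $\delta_n\to0$, \eqref{oracle} shows that $(\hat\mu_1,\hat\mu_0,\hat p)\to(\kappa,-\kappa,1/2)$ in $L^2(P)$, in probability. Let $\psi^\circ$ be $\psi$ evaluated at these constants. By \eqref{dev}, $\hat\theta\to\E\psi^\circ/\E\omega$, and the last display shows that this limit is $2\kappa$ for both parameters. Finally, $\hat V=O_P(1)$, so the coverage tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{single}}

The role of even filter lengths in linear convolutional networks was found by \citet{kohn}. Our lower bound for nonlinear networks borrows the idea of invisible directions from limited data tomography \citep{quinto}.

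\begin{proof}
Here $x=(x_0,\dots,x_{2S})$ is one series. Suppose that
\begin{equation}\label{factor}
\sum_j\xi_jz^{2S-j}=\sum_{c\le k}q_cw_c,\qquad q_c,w_c\in\Pi_S .
\end{equation}
As in Lemma \ref{block}, node $2S$ of the second layer can then compute $\sigma(\xi\cdot x-b)$. Its parameters are bounded when $q,w,b$ are.

\emph{Part a.} If $k\ge2$, take $w_1=1$ and $w_2=z^S$. If $S$ is even, every element of $\Pi_{2S}$ is a product of $S$ real factors of degree at most two, and hence a product $qw$ of two elements of $\Pi_S$. By compactness, $|q||w|\le C|qw|$. In both cases, bounded $\xi$ admit \eqref{factor} with bounded filters. The claim follows from (F3) with $N=\lfloor M\rfloor$.

\emph{Part b, upper bound.} The map $(q,w)\mapsto qw$ is a submersion at $(1,z^S)$. So \eqref{factor} holds with bounded filters for all $\xi$ in some cube, of side $s_0>0$. Consider the grid of mesh $s_0/N$ in this cube. For a multi-index $\nu$ with $|\nu|=j\le N$, the forward difference of order $\nu$ of $\xi\mapsto(\xi\cdot x)^j$ equals $(s_0/N)^jj!\,x^\nu$. Thus $x^\nu$ is a combination of powers $(\xi\cdot x)^j$ at grid points, with absolute coefficients summing to at most $(2N/s_0)^j/j!\le e^{2N/s_0}$.

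The polynomial in (F2) is bounded on $\Omega$. Expansion in Chebyshev polynomials shows that its coefficients are at most $C^N$. It is therefore a sum of $(N+1)^d$ univariate polynomials in the variables $\xi\cdot x$, of degree at most $N$ and with coefficients at most $C^N$. Interpolate each of them linearly at $J$ equally spaced points. This gives a network with $O(N^dJ)$ blocks, parameters at most $C^N$, and additional error at most $C^N/J^2$. Taking $J$ exponential in $N$, we obtain $\varepsilon_M\le CN^{-\beta}$ whenever $M\ge C_1^N$, for a constant $C_1$.

\emph{Part b, lower bound.} Regard the nodes as functions on $\R^d$. We claim that each node of the second layer is constant along a direction
\[
v=(y^{2S},y^{2S-1}z,\dots,z^{2S}),\qquad (y,z)\in\R^2\setminus\{0\}.
\]
Nodes with index below $2S$ do not depend on $x_{2S}$, and those with index above $2S$ do not depend on $x_0$. These are the cases $y=0$ and $z=0$. Node $2S$ depends only on the sums $\sum_{s=0}^Sw_sx_{j-s}$, $S\le j\le2S$, where $w_0,\dots,w_S$ now denote the coefficients of the first filter. Since $S$ is odd, the form $\sum_sw_sy^sz^{S-s}$ has a real zero $(y,z)\ne0$. All these sums vanish at the corresponding $v$, which proves the claim.

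Let $\xi=(1,0,\dots,0,1)$. For every such $v$, we have $\xi\cdot v=y^{2S}+z^{2S}\ge|v|/\sqrt d$. For $\lambda\ge1$, put $Z=U+\lambda^{-1/2}G$, where $U$ is uniform on $[-1/2,1/2]^d$ and $G$ is an independent standard normal vector. A node $h_0$ satisfies $|h_0(x)|\le CM^2(1+|x|)$. Conditioning on $U$ and on the component of $G$ orthogonal to $v$ gives
\[
|\E[h_0(Z)e^{\mathrm i\lambda\xi\cdot Z}]|\le e^{-\lambda/(2d)}\,\E|h_0(Z)|\le CM^2e^{-\lambda/(2d)} .
\]
Moreover, $\mathbb P(Z\notin\Omega)\le2de^{-\lambda/8}$. By the Cauchy--Schwarz inequality and summation over nodes, every admissible network $h$ satisfies
\[
|\E[h(Z)\cos(\lambda\xi\cdot Z)1\{Z\in\Omega\}]|\le CM^4e^{-\lambda/(16d)} .
\]
The function $f(x)=\lambda^{-\beta}\cos(\lambda\xi\cdot x)$ belongs to $\cW$. The density of $Z$ is at most $1$, and $\E[\cos^2(\lambda\xi\cdot Z)1\{Z\in\Omega\}]\to1/2$ as $\lambda\to\infty$. With $\lambda=80d\log M$ and $M$ large, we conclude that
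\[
\int_\Omega|f-h|\,dx\ge\E[(f-h)(Z)\cos(\lambda\xi\cdot Z)1\{Z\in\Omega\}]\ge\frac{\lambda^{-\beta}}3-\frac CM\ge\frac{\lambda^{-\beta}}4 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett et al.(2019)]{bartlett}
Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20(63), 1--17.

\bibitem[Bousquet(2002)]{bousquet}
Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique} 334, 495--500.

\bibitem[Chernozhukov et al.(2014)]{cck}
Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{The Annals of Statistics} 42, 1564--1597.

\bibitem[Dopico and Van Dooren(2017)]{dvd}
Dopico, F. M. and P. Van Dooren (2017). Robustness and perturbations of minimal bases II: The case with given row degrees. arXiv:1712.03816.

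\bibitem[Farrell et al.(2021)]{farrell}
Farrell, M. H., T. Liang, and S. Misra (2021). Deep neural networks for estimation and inference. \emph{Econometrica} 89, 181--213.

\bibitem[Forney(1975)]{forney}
Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM Journal on Control} 13, 493--520.

\bibitem[Geuchen et al.(2024)]{geuchen}
Geuchen, P., P. Salanevich, O. Schavemaker, and F. Voigtlaender (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

\bibitem[Ghasempour et al.(2023)]{gml}
Ghasempour, M., N. Moosavi, and X. de Luna (2023). Convolutional neural networks for valid and efficient causal inference. arXiv:2301.11732.

\bibitem[Hahn(1998)]{hahn}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

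\bibitem[Hwang and Kang(2022)]{hk}
Hwang, G. and M. Kang (2022). Universal approximation property of fully convolutional neural networks with zero padding. arXiv:2211.09983.

\bibitem[Kohn et al.(2022)]{kohn}
Kohn, K., T. Merkh, G. Mont\'ufar, and M. Trager (2022). Geometry of linear convolutional networks. \emph{SIAM Journal on Applied Algebra and Geometry} 6, 368--406.

\bibitem[Lin et al.(2022)]{lsl}
Lin, T., Z. Shen, and Q. Li (2022). On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047.

\bibitem[Lin and Pinkus(1993)]{lp}
Lin, V. Ya. and A. Pinkus (1993). Fundamentality of ridge functions. \emph{Journal of Approximation Theory} 75, 295--311.

\bibitem[Pacini et al.(2025)]{pacini}
Pacini, M., G. Santin, B. Lepri, and S. Trivedi (2025). On universality classes of equivariant networks. arXiv:2506.02293.

\bibitem[Quinto(1993)]{quinto}
Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$. \emph{SIAM Journal on Mathematical Analysis} 24, 1215--1225.

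\bibitem[Robins et al.(1994)]{robins}
Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

\bibitem[Stein(1970)]{stein}
Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[van der Vaart and Wellner(1996)]{vdvw}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Xie et al.(2017)]{xie}
Xie, S., R. Girshick, P. Doll\'ar, Z. Tu, and K. He (2017). Aggregated residual transformations for deep neural networks. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}.

\bibitem[Yang et al.(2024)]{yfz}
Yang, Y., H. Feng, and D.-X. Zhou (2024). On the rates of convergence for learning with convolutional neural networks. arXiv:2403.16459.

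\bibitem[Yang and Zhou(2023)]{yz}
Yang, Y. and D.-X. Zhou (2023). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.

\bibitem[Zhou(2020)]{zhou}
Zhou, D.-X. (2020). Universality of deep convolutional neural networks. \emph{Applied and Computational Harmonic Analysis} 48, 787--794.

\end{thebibliography}
\end{document}
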